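# The Label Cost of Interactive Anomaly Detection When Existing Detectors Fail

Claude

*Autonomous unpublished manuscript*

***Abstract*— Interactive detectors query an expert because a detector built without new labels may miss a new attack. We determine how the label cost depends on how badly it misses. We consider a fixed finite pool, binary labels whose means are linear in $D$ features, and a prior over attacks under which no detector without new labels has precision above $q$. For $K\ge D/q$ labels, the optimal loss in precision, in the worst case over pools and priors, is $\min\{1,(q^2D^2/K)^{1/3},(qD^2/K)^{1/2}\}$ up to logarithmic factors. Two batches of labels attain it without knowledge of $q$ or the prior. For $q\ge 8/D$, the optimal labeling regret is $\min\{K,\sqrt{qD}\,K^{3/4},D\sqrt K\}$, up to logarithmic factors and an additive $D/q$. For such $q$ and regret budgets of at least $D/q$, we also determine the tradeoff between labeling and detection. All bounds are refined by the pool size, and the exponents $1/3$ and $3/4$ require very large pools.**

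***Index Terms*— Anomaly detection, interactive learning, linear bandits, label complexity, convex geometry.**

## I. Introduction

Expert labels are the scarce resource in network anomaly detection. Meng *et al.* [1] proposed HADDN, which presents $K$ flows to an expert in each period. It models the probability that a flow is abnormal as a linear function of flow features, structural counts and a cluster bias. Their motivation is that unsupervised and outdated detectors fail on new attacks. The extent of this failure, however, plays no role in their bounds.

We ask how it affects the number of labels needed. Let $q$ bound the precision of every detector that uses no new labels, where precision is the probability that a flagged flow is abnormal. Some flows may still be abnormal with constant probability. With $D$ features, standard linear bandit theory asks for about $D^2/\epsilon^2$ labels to come within $\epsilon$ of the best precision.

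A small $q$ helps in two ways. *First*, rare labels have small variance, which suggests a cost of $qD^2/\epsilon^2$. *Second*, probabilities are nonnegative. We show that few substantially different linear functions can be both nonnegative on a pool and small at its center. This saves a further factor of $q/\epsilon$ when $\epsilon>q$ and the budget is at least $D/q$.

Our contributions are as follows. Rates are worst-case and hold up to logarithmic factors.

- We construct, from the features alone, a shortlist that approximates every flow under every attack. Its log-size is inversely proportional to the permitted error (Theorem 1).
- We determine the optimal detection loss for $K\ge D/q$ (Theorems 2 and 3). For pools of unrestricted size and $q\ge D^{-1/3}$, a small constant loss costs $(qD)^2$ labels.
- For $q\ge8/D$, we determine the optimal labeling regret up to an additive $D/q$. We also find the optimal detection loss under each feasible regret budget of at least $D/q$ (Theorem 4). HADDN merges these two objectives, but they can conflict by a polynomial factor.

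## II. Related Work

### A. Interactive Anomaly Detection

Feedback-driven detectors usually query the instances most likely to be abnormal [1]–[3]. Meng *et al.* [1, Sec. VII-D] find that seeking abnormal labels trains a better detector than seeking normal ones. Sasli and Coughlin [4] report systems in which anomaly-ranked labeling teaches a new class more slowly than random labeling. These findings are empirical, and our worst-case bounds contradict neither.

### B. Linear Bandits

For general arm sets, the minimax regret and detection loss are about $D\sqrt K$ and $D/\sqrt K$ [5]. See [6] for recent work on identifying a near-optimal arm. The closest improvements exploit small variance [7]–[9]. Even if every label had variance $q$, rescaling the standard rate would give only $D\sqrt{q/K}$. Our rate is polynomially smaller when $D/q\le K\ll D^2/q$, whenever it is nontrivial.

Sawarni *et al.* [10] use nonnegative rewards to show that the center of the John ellipsoid earns a $1/(D+1)$ fraction of the best reward. We use the reward at a center to bound metric entropy. Conflicts between cumulative and simple regret go back to [11], and costly but informative arms drive the lower bound of [12].

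Several of our tools are standard: volumetric spanners [13], [14], robust inverse-propensity estimates [15], phased elimination [5], and lower bounds built from parallel bandit problems [16].

### C. Convex Geometry

Our main external ingredient is the mean-width estimate for non-symmetric convex bodies of Bizeul and Klartag [17], sharpened by Bizeul [18]. Passing from mean widths to covering numbers is classical [19]. The non-symmetric case is essential here, since on a symmetric pool a nonnegative affine function never exceeds twice its central value. To our knowledge, the statistical consequences derived below are new.

## III. Problem Statement

We consider one period, during which the features and a finite pool of arms are fixed. The expected reward of [1, Eq. (7)] is

$$r_a=\mathbf x_a^T\boldsymbol\theta_{c(a)}+\mathbf z_a^T\boldsymbol\rho+b_{c(a)}=\langle\phi_a,\Omega\rangle ,$$

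where $\phi_a=(e_{c(a)}\otimes\mathbf x_a,\mathbf z_a,e_{c(a)})$ and $\Omega$ stacks the parameters. We assume that the $\phi_a$ span at most $D$ dimensions and that $r_a\in[0,1]$ for every arm. Each arm keeps producing flows, so presenting $a$ returns a fresh Bernoulli$(r_a)$ label.

The parameter $\Omega$ is drawn from a prior $\nu$, which represents everything known before the period, including old labels. A detector without new labels flags an arm independently of $\Omega$. Its best possible precision is therefore $\max_a\mathbb E_\nu r_a$.

An *instance* is a pool of at most $N$ arms together with a prior satisfying

$$\max_a\mathbb E_\nu r_a\le q. \tag{1}$$

A policy presents $a_1,\dots,a_K$ adaptively and then outputs an arm $\hat a$. Its *labeling regret* and *detection loss* are

$$Reg=\mathbb E\sum_{k=1}^K\big(\max_a r_a-r_{a_k}\big),\qquad L=\mathbb E\big[\max_a r_a-r_{\hat a}\big].$$

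Throughout, $D\ge8$, $N\ge D^2$ and $0<q\le1$. We write

$$\lambda=\min\Big\{D,\frac{\ln N}{\ln D}\Big\},\qquad \Phi_q(n)=\min\Big\{1,\Big(\frac{q^2D^2}{n}\Big)^{1/3},\Big(\frac{qD\lambda}{n}\Big)^{1/2}\Big\},$$

and abbreviate $\Phi_q$ to $\Phi$. Pools of unrestricted size correspond to $\lambda=D$. The function $\Phi$ is nonincreasing, and

$$\Phi(tn)\ge\Phi(n)/\sqrt t\qquad(t\ge1). \tag{2}$$

The symbols $c,C$ denote positive absolute constants. The notation $\tilde O$ hides only constants and powers of $\ln(DK)$. Our problem is the following.

*Given $D,N,q,K$, find the smallest worst-case detection loss, the smallest worst-case labeling regret, and the pairs that one policy can attain together.*

## IV. Proposed Framework BRAD

We propose Base-Rate Anomaly Detection (BRAD). Before requesting labels, it prepares a *shortlist* of arms whose rewards will be estimated and a *spanner* of arms that will be presented. Both depend only on the features.

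### A. Modeling Nonnegativity

Let $P\subset\mathbb R^n$ be a convex body with $0$ in its interior. Denote its gauge by $\|\cdot\|_P$ and its polar by $P^\circ$. Let $M(P)$ be the mean of $\|\cdot\|_P$ over the unit sphere, and let $g$ be a standard Gaussian vector. We use four known facts.

- **(F1)** Suppose $P$ is isotropic, meaning that its uniform distribution has mean zero and identity covariance. Then $M(P)M(P^\circ)\le\kappa_n:=C\ln^3(2n)$ [17, Cor. 1.7]. The exponent is lowered to $1$ in [18], which we do not need.
- **(F2)** An isotropic body satisfies $-P\subseteq nP$ [17, Eq. (11)].
- **(F3)** (Sudakov [19].) At most $\exp(C(\mathbb E\sup_{v\in P}\langle v,g\rangle)^2/t^2)$ Euclidean balls of radius $t$ are needed to cover $P$.
- **(F4)** (Dual Sudakov [19].) For any norm, at most $\exp(C(\mathbb E\|g\|)^2/t^2)$ of its balls of radius $t$ are needed to cover the Euclidean unit ball.

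Let $\phi_0$ be the barycenter of $\operatorname{conv}\{\phi_a\}$ within its affine hull. Fix a distribution $\pi_0$ on the arms with mean $\phi_0$. We call $r_0=\langle\phi_0,\Omega\rangle$ the *base rate*. It is the probability that a flow sampled through $\pi_0$ is abnormal.

*Theorem 1:* For every pool and every $G>0$, there are a set of arms $S_G$ and a map $s_G$ from the pool to $S_G$ with the following properties. For every $\Omega$ whose rewards are nonnegative on the pool,

$$|r_a-r_{s_G(a)}|\le G\,r_0\quad\text{for all }a. \tag{3}$$

Moreover,

$$\ln|S_G|\le\min\big\{C\kappa_D D/G,\ D\ln(1+4D/G),\ \ln N\big\}. \tag{4}$$

*Proof:* Let $n\le D$ be the affine dimension of the pool. The case $n=0$ is trivial. Otherwise, map the convex hull affinely onto an isotropic body $P\subset\mathbb R^n$. This sends $\phi_0$ to $0$ and each $\phi_a$ to a point $v_a$.

The reward is an affine function that is nonnegative on $P$. If $r_0=0$, it vanishes identically, because $0$ is an interior point. Otherwise it equals $r_0(1-\langle v,y\rangle)$ for some $y\in P^\circ$. In both cases,

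$$|r_a-r_{a'}|\le r_0\|v_a-v_{a'}\|,\quad\text{where}\quad \|v\|:=\sup_{y\in P^\circ}|\langle v,y\rangle|=\max\{\|v\|_P,\|-v\|_P\}.$$

It therefore suffices to cover $P$ by $\|\cdot\|$-balls of radius $G/2$ and to keep one arm from each ball that contains any.

Put $w_1=\mathbb E\sup_{v\in P}\langle v,g\rangle$ and $w_2=\mathbb E\|g\|$. Then $w_1\le\sqrt nM(P^\circ)$ and $w_2\le2\sqrt nM(P)$. By (F1), $w_1w_2\le2\kappa_DD$.

Cover $P$ by Euclidean balls of radius $t$ using (F3), and cover each of these using (F4). The logarithm of the total number of balls is at most

$$C\big(w_1^2/t^2+t^2w_2^2/G^2\big).$$

Taking $t^2=Gw_1/w_2$ gives the first bound in (4).

By (F2), $P$ lies in the $\|\cdot\|$-ball of radius $n$. The usual volume argument covers that ball by $(1+4n/G)^n$ balls of radius $G/2$, which gives the second bound. Keeping every arm gives the third. We take the smallest of these three sets. □

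### B. Modeling Linear Dependence

The next lemma is the volumetric spanner of [13], with a determinant argument as in [14].

*Lemma 1:* There are arms $\beta_1,\dots,\beta_{2D}$, possibly repeated, such that every arm satisfies $\phi_a=\sum_j\alpha_j(a)\phi_{\beta_j}$ with $\sum_j\alpha_j(a)^2\le1$.

*Proof:* Work in the span of the pool. Choose the $\beta_j$ to maximize $\det V$, where $V=\sum_j\phi_{\beta_j}\phi_{\beta_j}^T$, and put $\tau_a=\phi_a^TV^{-1}\phi_a$. Since $\sum_j\tau_{\beta_j}\le D$, some $j$ has $\tau_{\beta_j}\le1/2$. Replacing this $\beta_j$ by $a$ multiplies the determinant by

$$(1-\tau_{\beta_j})(1+\tau_a)+(\phi_{\beta_j}^TV^{-1}\phi_a)^2 .$$

This factor is at most $1$, so $\tau_a\le1$. Take $\alpha_j(a)=\phi_{\beta_j}^TV^{-1}\phi_a$, whose squares sum to $\tau_a$. □

## V. Two-Batch Implementation

*1) Selection Policy:* The first batch bounds the abnormality of each spanner arm from above. The second samples the spanner in proportion to these bounds. This makes the estimation variance depend on the average abnormality of the spanner rather than its maximum.

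*2) Parameter Update:* We estimate rewards on the shortlist by truncated means. Every other arm inherits the estimate of its representative. If $K<5D$, we simply return zero estimates.

**Algorithm 1: BRAD** (for $K\ge5D$)

1. Set $\ell=\ln(5DK)$, $m=\lfloor K/(5D)\rfloor$ and $n=K-(2D+1)m$. Thus $n\ge K/2$.
2. Present $m$ independent draws from $\pi_0$, and present each $\beta_j$ exactly $m$ times. Let $Y_0,Y_1,\dots,Y_{2D}$ count the abnormal labels.
3. Set $u_j=(2Y_j+8\ell)/m$ for $0\le j\le 2D$, and $U=\sum_{j\ge1}u_j$.
4. Define $h_G=\ln|S_G|+\ell$ and $W(G)=Gu_0+4\sqrt{Uh_G/n}$. Choose $G$ to minimize $W$ between $G_1=(DU/(nu_0^2))^{1/3}$ and $G_2=1/K$.
5. For $k=1,\dots,n$, independently draw $j_k\ge1$ with probability $u_{j_k}/U$. Present $\beta_{j_k}$ and receive the label $y_k$.
6. For $a\in S_G$, clip each $Z_k(a)=\alpha_{j_k}(a)y_kU/u_{j_k}$ to $[-\tau,\tau]$, where $\tau=\sqrt{Un/h_G}$. Let $\bar Z(a)$ be the average of the clipped values.
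7. Let $\hat r_a$ be $\bar Z(s_G(a))$ clipped to $[0,1]$. Output $\hat a\in\arg\max_a\hat r_a$.

*3) Performance Guarantee:* We first bound the error for a fixed attack.

*Lemma 2:* Let $K\ge 5D$ and fix $\Omega$. With probability at least $1-1/K$, we have $\max_a|\hat r_a-r_a|\le W(G)$.

*Proof:* Put $p_0=r_0$ and $p_j=r_{\beta_j}$ for $j\ge1$. If $mp_j\le8\ell$, then $u_j\ge p_j$ always. Otherwise the Chernoff bound gives

$$P(u_j<p_j)\le P(Y_j<mp_j/2)\le e^{-mp_j/8}\le e^{-\ell}.$$

Condition on a first batch for which $u_j\ge p_j$ for every $j$. This fixes $G$. For each $a$, the $Z_k(a)$ are independent with mean $r_a$, and

$$\mathbb EZ_k(a)^2=U\sum_j\alpha_j(a)^2p_j/u_j\le U .$$

Clipping changes the mean by at most $U/\tau$. By Bernstein's inequality, with probability at least $1-2e^{-h_G}$,

$$|\bar Z(a)-r_a|\le\frac U\tau+\sqrt{\frac{2Uh_G}{n}}+\frac{4\tau h_G}{3n}\le4\sqrt{\frac{Uh_G}{n}} .$$

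Take a union bound over $S_G$ and apply (3). The total failure probability is at most $(2D+3)e^{-\ell}\le1/K$. □

*Theorem 2:* On every instance, BRAD satisfies

$$\mathbb E\max_a|\hat r_a-r_a|=\tilde O\big(\Phi_{q+D/K}(K)\big).$$

In particular, $L=\tilde O(\Phi(K))$ whenever $K\ge D/q$.

*Proof:* Put $q'=q+D/K$. If $K<5D$, then $\Phi_{q'}(K)\ge c$ and there is nothing to prove. Otherwise $m\ge K/(10D)$. Condition (1) gives $\mathbb Ep_j\le q$ for every $j$, including $j=0$. Hence

$$\mathbb Eu_0\le80\ell q',\qquad \mathbb EU\le160\ell Dq'. \tag{5}$$

The first bound in (4) gives

$$W(G_1)\le C\sqrt{\kappa_D}\,(DUu_0/n)^{1/3}+4\sqrt{U\ell/n}.$$

The right side is concave in $(U,u_0)$. By Jensen's inequality and (5),

$$\mathbb EW(G_1)=\tilde O\big((q'^2D^2/K)^{1/3}+(q'D/K)^{1/2}\big).$$

The second term is at most the first, since $q'DK\ge1$.

The other two bounds in (4) give $\ln|S_{1/K}|\le\lambda\ell$. Therefore

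$$\mathbb EW(G_2)=\tilde O\big(q'/K+(q'D\lambda/K)^{1/2}\big).$$

Here the first term is at most the second, since $q'\le2$.

The error never exceeds $1$. The failure event of Lemma 2 thus contributes at most $1/K\le\Phi_{q'}(K)$, which proves the first claim. The second follows from $L\le2\,\mathbb E\max_a|\hat r_a-r_a|$. □

Since the estimate is uniform, it controls the whole ranking. For every list length, the top-ranked arms have average abnormality within $2\max_a|\hat r_a-r_a|$ of the best list of that length.

The prior is also dispensable. For a fixed $\Omega$, the same proof applies with $q$ replaced by the larger of $r_0$ and the average reward of the spanner.

## VI. Optimality Analysis

This section answers three questions.

- *Q1:* Can any policy detect better than BRAD?
- *Q2:* What is the smallest labeling regret?
- *Q3:* Can one policy be optimal for both objectives?

### A. Detection Performance

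The following lower bound answers **Q1**. It applies to fully adaptive policies that know the prior.

*Theorem 3:*

(a) If $K\ge D/q$, there is an instance on which every policy has $L\ge c\,\Phi(K)$.

(b) If $q\ge8/D$ and $R>0$, there is an instance on which every policy with $Reg\le R$ has $L\ge c\,\Phi(R+qK)$.

*Proof:* In case (a), set $\gamma=0$, $J=1$ and $n=K$. In case (b), set $\gamma=1/2$, $J=\lceil2/q\rceil$ and $n=R+qK$. Define

$$s=\max\big\{1,\lfloor\min\{\lambda/8,(qDn)^{1/3}\}\rfloor\big\},\qquad B=\lfloor D/(2s)\rfloor,$$

$$\Delta=\min\Big\{\frac18,\ \frac{qD}{8s},\ \Big(\frac{qDs}{2^{15}n}\Big)^{1/2}\Big\}.$$

Since $s\le D/8$, we have $B\ge4$ and $B\ge D/(4s)$.

*Size of $\Delta$.* We have $qD\ge\Phi(n)$, because $qDn\ge1$ in (a) and $qD\ge1$ in (b). Thus

$$qD/s\ge\min\{qD,(q^2D^2/n)^{1/3}\}\ge\Phi(n).$$

Also $s\ge\frac12\min\{\lambda/8,(qDn)^{1/3}\}$, so $(qDs/n)^{1/2}\ge\Phi(n)/4$. Hence $\Delta\ge c\,\Phi(n)$.

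*The instance.* The arms are the pairs $(j,v)\in[J]\times[B]^s$. Draw $(j^*,w)$ uniformly from the same set, and put

$$r_{(j,v)}=\frac q4+\gamma\,\mathbf 1\{j=j^*\}+\frac\Delta s\sum_{i=1}^s\mathbf 1\{v_i=w_i\}. \tag{6}$$

This is a HADDN reward with one cluster and one-hot categorical features. It meets all requirements:

- Its dimension is at most $1+J+sB\le D$.
- It has $JB^s\le D^{s+1}\le N$ arms.
- Its rewards lie in $[q/4,7/8]$.
- Every arm has prior mean $q/4+\gamma/J+\Delta/B\le q$.

*Stopping.* In case (b), each presentation with $j\ne j^*$ costs regret at least $1/2$. Modify the experiment so that it halts, and outputs a fixed arm, just before the number of these presentations would exceed $8R$. By Markov's inequality, this changes the output with probability at most $1/4$. In case (a), make no modification.

*Testing one attribute.* Fix $j^*$, an index $i$, and all coordinates of $w$ except $w_i$. Let $P_{w_i}$ be the law of the modified experiment. Let $P_0$ be its law when the $i$-th summand of (6) is deleted. Then $P_0$ does not depend on $w_i$.

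The two label distributions differ only on arms with $v_i=w_i$. We use the Bernoulli bound

$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.$$

A presentation of such an arm contributes at most $32\Delta^2/(qs^2)$ to $\mathrm{KL}(P_0\|P_{w_i})$. In case (b) with $j=j^*$, it contributes at most $16\Delta^2/s^2$. Each presentation matches exactly one value of $w_i$. In both cases, the chain rule therefore gives

$$\frac1B\sum_{w_i}\mathrm{KL}(P_0\|P_{w_i})\le\frac{256\Delta^2n}{qs^2B}\le\frac{1024\Delta^2n}{qDs}\le\frac1{32}.$$

By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/8$. Under $P_0$, the output matches a uniform $w_i$ with probability $1/B\le1/4$.

The original policy thus matches $w_i$ with probability at most $1/4+1/8+1/4=5/8$. Each mismatch costs $\Delta/s$. Summing over $i$ gives $L\ge3\Delta/8$. □

By Theorems 2 and 3(a), the optimal detection loss is $\tilde\Theta(\Phi(K))$ for $K\ge D/q$. The cube-root term improves on the square-root term when $\lambda>(qDK)^{1/3}$. This requires very large pools, such as all combinations of many categorical attributes.

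### B. Labeling Performance and Its Influence on Detection

Let $R^*$ be the unique positive solution of $R=K\Phi(R+qK)$. It exists because the right side is positive, continuous and nonincreasing in $R$.

*Lemma 3:* Up to an absolute constant factor,

$$R^*\asymp\min\big\{K,\ \sqrt{qD}\,K^{3/4},\ (qD\lambda)^{1/3}K^{2/3},\ \sqrt{D\lambda K}\big\}. \tag{7}$$

When $\lambda=D$, the third term can be omitted.

*Proof:* By (2), $\Phi(R+qK)$ is within a factor $\sqrt2$ of $\min\{\Phi(R),\Phi(qK)\}$. Hence $R^*\asymp\min\{R_1,K\Phi(qK)\}$, where $R_1=K\Phi(R_1)$. Solving for $R_1$ gives the minimum of the first three terms of (7). Next,

$$K\Phi(qK)=\min\{K,(qD^2K^2)^{1/3},\sqrt{D\lambda K}\}.$$

Its middle term is at least the third term of (7), since $\lambda\le D$. When $\lambda=D$, that third term is a weighted geometric mean of the second and fourth. □

We also need the standard elimination bound.

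*Lemma 4:* There is a policy with $Reg=\tilde O(\sqrt{D\lambda K})$ and $L=Reg/K$ on every instance.

*Proof:* Restrict to $S_{1/K}$, which costs regret at most $1$ by (3). Put $\ell=\ln(5DK)$ and $h=\ln|S_{1/K}|+\ell\le2\lambda\ell$.

In phase $e=1,2,\dots$, let $\epsilon_e=2^{-e}$ and apply Lemma 1 to the surviving arms. Present each spanner arm $\lceil h/\epsilon_e^2\rceil$ times. Estimate $r_a$ by combining the sample means with the coefficients $\alpha_j(a)$. Discard arms whose estimates are more than $2\epsilon_e$ below the largest.

By Hoeffding's inequality, an estimate errs by more than $\epsilon_e$ with probability at most $2e^{-2h}$. All estimates are therefore accurate with probability at least $1-1/K$. On this event, the best shortlisted arm survives, and every arm in phase $e$ is within $8\epsilon_e$ of it. Phase $e$ then costs at most $32Dh/\epsilon_e$.

Splitting the phases at $\epsilon=\sqrt{Dh/K}$ bounds their total cost by $64Dh/\epsilon+8\epsilon K=O(\sqrt{DhK})$. Finally, output $a_k$ for a uniformly random $k$. □

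*Theorem 4:* Let $q\ge8/D$.

(a) The optimal worst-case labeling regret lies between $cR^*$ and $\tilde O(R^*+D/q)$.

(b) Let $\max\{R^*,D/q\}\le R\le K$. There is a policy, which uses $q$ and $R$ but not the prior, that has

$$Reg=\tilde O(R),\qquad L=\tilde O\big(\Phi(R+qK)\big)$$

on every instance. No policy with worst-case regret $\tilde O(R)$ improves this worst-case loss by more than logarithmic factors.

*Proof:* We start with (b). Its lower bound follows from Theorem 3(b) and (2). For its upper bound, note that $R\ge R^*$ implies

$$K\Phi(R+qK)\le R. \tag{8}$$

Suppose first that $R\ge qK$. Run BRAD with $\lceil R\rceil$ labels, and then present its output for the rest of the period. Theorem 2 and (2) give $L=\tilde O(\Phi(R))=\tilde O(\Phi(R+qK))$. By (8), $Reg\le\lceil R\rceil+KL=\tilde O(R)$.

Now suppose that $R<qK$. Then (8) gives

$$\Phi(2qK)=\min\Big\{1,\Big(\frac{qD^2}{2K}\Big)^{1/3},\Big(\frac{D\lambda}{2K}\Big)^{1/2}\Big\}<q .$$

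If the middle term is below $q$, then $D^2/(2K)<q^2$, and the last term is no larger than the middle one. So the last term always attains the minimum. Consequently,

$$\sqrt{D\lambda/(2K)}\le\Phi(R+qK)\le R/K,$$

and the policy of Lemma 4 meets both bounds.

For the upper bound in (a), apply (b) with $R=\max\{R^*,D/q\}$. If this exceeds $K$, use $Reg\le K$ instead.

For the lower bound in (a), take the instance of Theorem 3(b) with $R=R^*$. Given a policy with $Reg\le R^*$, let it output $a_k$ for a uniformly random $k$. Then

$$Reg/K=L\ge c\,\Phi(R^*+qK)=cR^*/K. \qquad\square$$

Part (a) answers **Q2**, and part (b) answers **Q3** negatively. In the worst case, a policy with regret $R$ detects as though it had only $R+qK$ labels. The reason is visible in (6). Arms with $j=j^*$ supply many anomalies, but their labels carry only an $O(q)$ fraction of the information about $w$ that the mostly normal arms can provide.

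For a concrete comparison, take $\lambda=D$, $q\ge\max\{8/D,D^{-1/3}\}$ and $q^2D^2\le K\le D^2/q$. Up to logarithmic factors, the best worst-case detection loss is $(q^2D^2/K)^{1/3}$. Among policies with optimal worst-case labeling regret, it is $(q^2D^2/K)^{1/4}$.

## VII. Conclusion

We related the label cost of interactive detection to the precision $q$ available without new labels. For linear abnormality probabilities on a fixed pool, a small $q$ reduces both the label variance and the number of distinguishable flows. This yields matching detection bounds for $K\ge D/q$. For $q\ge8/D$, it also yields the labeling regret and the tradeoff between the two objectives, once the regret is at least $D/q$.

Two questions remain open. First, Theorem 2 also applies when $K<D/q$, but we have not shown it to be optimal there. Second, our lower bounds use a single cluster. A prescribed division of the $D$ dimensions among many clusters may allow smaller rates.
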